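\documentclass[12pt,runningheads]{llncs}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill$\qed$\doendproof}

\newcommand{\rmO}{\mathrm{O}}
\newcommand{\tO}{\widetilde{\mathrm{O}}}
\newcommand{\SSS}{\mathrm{SS}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{Computing the Shapley--Shubik Index in Weighted Majority Games in Time Subquadratic in the Quota}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Shapley--Shubik Index in Time Subquadratic in the Quota}
\institute{}
\maketitle

\begin{abstract}
We give faster exact algorithms for the Shapley--Shubik index of a weighted majority game with $n$ players, non-negative integer weights, and quota $q$.
The indices of all players can be computed with $\rmO(n+(q\log q)^{3/2})$ arithmetic operations.
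The previous bound, due to Kakimura and Terai, is $\rmO(n+\min\{n,q\}\,q\log q)$.
If the weights take $d$ distinct values, then $\rmO(n+dq\log^2 q\log^2(2d))$ operations suffice, even to obtain the index of each weight for every quota up to $q$.
Up to logarithmic factors, we thus replace the factor $\min\{n,q\}$ by $\min\{d,\sqrt q\}$, and we prove the same replacement for the bit complexity.
The algorithms are deterministic and are based on a system of differential equations for formal power series.
\end{abstract}

\section{Introduction}\label{sec:intro}

A weighted majority game models a committee whose members hold different numbers of votes, called weights.
A proposal passes when the total weight of its supporters reaches a quota $q$.
The influence of a member need not be proportional to the member's weight, and power indices are designed to measure it.
The two standard indices are those of Shapley and Shubik~\cite{SS54} and of Banzhaf~\cite{Banzhaf}.
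This paper concerns the exact computation of the former.

The problem is \#P-hard~\cite{DP94}, so one looks for pseudo-polynomial algorithms for integer weights.
For $n$ players, Uno~\cite{Uno12} computes all Shapley--Shubik indices in $\rmO(n^2q)$ time.
Kakimura and Terai~\cite{KT} reduced this to $\rmO(n+\tilde n q\log q)$, where $\tilde n=\min\{n,q\}$, and this is the best published bound that we know of.
For the Banzhaf index they obtained the near-linear bound $\rmO(n+q\log q)$.
The extra factor $\tilde n$ arises because their Shapley--Shubik algorithm counts coalitions by both size and weight, which produces a table with $\tilde nq$ entries.
In these bounds, and in ours unless stated otherwise, an arithmetic operation takes unit time.

We show that the table can be avoided. Our results are as follows.
\begin{itemize}
\item The Shapley--Shubik indices of all players can be computed in $\rmO(n+(q\log q)^{3/2})$ time (Theorem~\ref{thm:main}).
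\item If there are $d$ distinct weights, they can be computed in $\rmO(n+dq\log^2q\log^2(2d))$ time (Theorem~\ref{thm:few}).
Within this time we obtain the index of each weight for each of the quotas $1,\dots,q$.
For this larger task, which has $dq$ outputs, the bound is optimal up to logarithmic factors.
\item The indices of all players can be computed with $\tO(nq+\tilde n q\min\{d,\sqrt q\})$ bit operations (Theorem~\ref{thm:bit}), where $\tO$ hides powers of $\log(nq)$.
The same accounting gives $\tO(nq+\tilde n^2q)$ for the algorithm of~\cite{KT}.
\end{itemize}
Up to logarithmic factors, the factor $\tilde n$ is therefore replaced by $\min\{d,\sqrt q\}\le\tilde n$.
For example, when $n=\Theta(q)$, the time drops from $\tO(q^2)$ to $\tO(q^{3/2})$ for arbitrary weights.
For weights bounded by a constant and a simple majority quota, it drops from $\tO(n^2)$ to $\tO(n)$.
We obtain no improvement when the weights are pairwise distinct and $n=\rmO(\sqrt q)$.

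Our starting point is Owen's integral formula~\cite{Owen72}, which expresses the indices through $d$ polynomials in one variable.
These polynomials satisfy a first-order differential system whose matrix can be applied to a vector in near-linear time.
The difficulty is that the system does not determine them, since its power series solutions have $d$ free parameters.
We prove that the ambiguity disappears once the system is coupled with its derivative with respect to an auxiliary exponent.
For arbitrary weights, we apply this method to the players of weight at most about $\sqrt q$.
A losing coalition contains at most about $\sqrt q$ of the other players, and a second differential equation lets us combine the two groups.

\subsection{Related work}\label{sec:related}

Generating functions for the Shapley--Shubik index go back to Cantor and to Mann and Shapley~\cite{MS62}; see~\cite{Matsui} for a survey of algorithms.
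Kakimura and Terai~\cite{KT} expand these functions through their logarithms, extending the subset sum algorithm of Jin and Wu~\cite{JW19}.
For the players of large weight we use this expansion, as well as the geometric series by which~\cite{KT} removes one player.
Aziz and Paterson~\cite{AP08} studied the Banzhaf index in games with few distinct weights.
Leech~\cite{Leech03} treated large and small players separately in order to approximate power indices.

Splitting at a threshold is also a familiar device in power series composition~\cite{BK78} and in subset sum algorithms~\cite{KX17}.
Recently, Bhati et al.~\cite{Bhati} used it to find the largest cardinality of a subset with each sum up to $q$ in randomized $\tO(n+q^{3/2})$ time.
They merge small items of equal size, which preserves the optimum but not the number of subsets that we need here.

Our integrals are Euler integrals of the type that defines the Lauricella function $F_D$.
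It is classical that such integrals satisfy linear differential systems, and that changing the path of integration gives further solutions~\cite{AK11}.
Differentiation with respect to an exponent is familiar from the method of Frobenius.
We prove all the identities that we need directly.
The divide-and-conquer scheme for power series solutions is taken from~\cite{BCOSSS07,BCLSS12}; see also~\cite{Hoeven02}.
The solver of Bostan et al.~\cite{BCLSS12} handles singular systems by carrying undetermined coefficients as parameters, and its time bound is at least quadratic in the dimension.
We need near-linear dependence on the dimension, and we need to select one particular solution.

\section{Preliminaries}\label{sec:pre}

\subsection{Power Index}

Let $N=\{1,\dots,n\}$ be the set of players, let $w_p$ be the non-negative integer weight of player $p$, and let the quota $q$ be a positive integer.
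Write $w(S)=\sum_{p\in S}w_p$.
In an ordering of $N$, player $p$ is \textit{pivotal} if the set $S$ of its predecessors satisfies $q-w_p\le w(S)<q$.
The \textit{Shapley--Shubik index} $\SSS_p$ is the probability that $p$ is pivotal in a uniformly random ordering.

A player of weight zero has index zero, and deleting that player does not affect the others.
Replacing a weight larger than $q$ by $q$ changes no index, for any quota up to $q$.
The case $q=1$ is then trivial.
Hence we assume that $q\ge2$ and $1\le w_p\le q$ for all $p$.
Let $D$ be the set of distinct weights, $d=|D|$, and $W=\max D$.
Let $m_w$ be the number of players of weight $w$.
These data, with $D$ sorted, are found in $\rmO(n+q)$ time.
Logarithms in time bounds have base~$2$.

For a positive integer $w$, put
\[
z_w=1-x^w,\qquad \tau_w=1/z_w,\qquad \ell_w=1-tz_w=1-t+tx^w .
\]
For a player $p$ of weight $w$, define the polynomial
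\[
f_w(x)=\int_0^1\prod_{i\in N\setminus\{p\}}\ell_{w_i}\,dt .
\]
We write $[x^j]f$ for the coefficient of $x^j$ in $f$, which is zero if $j<0$.

\begin{lemma}[cf.\ Owen~\cite{Owen72}]\label{lem:owen}
The index of a player of weight $w$ for a quota $q'$ is $\sum_{j=q'-w}^{q'-1}[x^j]f_w$.
\end{lemma}
\begin{proof}
A set $S\subseteq N\setminus\{p\}$ of size $k$ contributes $x^{w(S)}$ to $f_w$ with the coefficient
\[
\int_0^1t^k(1-t)^{n-1-k}\,dt=\frac{k!\,(n-1-k)!}{n!}.
\]
This is the probability that $S$ is the set of predecessors of $p$.
\end{proof}

\subsection{Formal Power Series}

Let $\RR[[x]]$ be the ring of formal power series, and let $R_k=\RR[[x]]/(x^k)$.
An element of either ring is a unit exactly when its constant term is non-zero. In particular, $\tau_w\in\RR[[x]]$.
We use the derivation $\theta=x\,\partial/\partial x$, which satisfies $[x^k]\theta f=k[x^k]f$.

As in~\cite{KT}, polynomials over $\RR$ are multiplied by the fast Fourier transform.
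We need the following standard consequences; see~\cite[Chapters~8--10]{GG}, \cite{Brent76}, and~\cite[Section~4.2]{KT}.

\begin{lemma}\label{lem:tools}
Let $k,u,c$ be positive integers at most $2q$, and let $s$ be a second variable.
\begin{enumerate}
\item Two polynomials in $R_k[s]$ of degree at most $u$ can be multiplied in $\rmO(uk\log q)$ time.
\item Given $g\in R_k[[s]]$ modulo $s^u$, we can compute $1/g$ if $g(0)$ is a unit, and $\exp(g)$ if $g(0)=0$, modulo $s^u$ in $\rmO(uk\log q)$ time.
\item A polynomial in $R_k[s]$ of degree at most $u$ can be evaluated at $c$ elements of $R_k$ in $\rmO((u+c\log(2c))k\log q)$ time.
\item Given $\xi_i,\eta_i\in R_k$, the sum $\sum_{i=1}^c\eta_i/(1-\xi_is)$ can be written as one fraction with denominator $\prod_{i=1}^c(1-\xi_is)$ in $\rmO(ck\log(2c)\log q)$ time.
\end{enumerate}
\end{lemma}

Part~(1) uses Kronecker substitution, part~(2) Newton iteration, and parts~(3) and~(4) a product tree.
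Part~(3) divides only by monic polynomials, so the differences of the evaluation points need not be units.
Outside of polynomial products, the only scalar divisions are by the constant term of a series being inverted and, for $\exp$, by positive integers at most $2u$.

\section{Computing the index with few distinct weights}\label{sec:few}

Put $\gamma=\min\{W,\ d\log^2(2d)\}$, and note that $\gamma\ge d$.
This section proves the following theorem.

\begin{theorem}\label{thm:few}
Consider a weighted majority game with $n$ players, quota $q$, and $d$ distinct integer weights, the largest being $W$.
In $\rmO(n+\gamma q\log^2q)$ time, we can compute the Shapley--Shubik index of a player of weight $w$ for all $w\in D$ and all quotas $1,\dots,q$.
\end{theorem}

For use in Section~\ref{sec:general}, we treat slightly more general integrals.
For $r\ge0$ and $w\in D$, define
\begin{equation}\label{eq:G}
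G=(1-t)^r\prod_{v\in D}\ell_v^{m_v},\qquad
G_w=\frac{G}{\ell_w},\qquad
F_w=\int_0^1G_w\,dt,\qquad
\nu=r+\sum_{v\in D}m_v .
\end{equation}
Thus $F_w=f_w$ when $r=0$.

\begin{proposition}\label{prop:F}
Given a non-empty set $D\subseteq\{1,\dots,q\}$, positive integers $(m_w)_{w\in D}$, and an integer $r\ge0$, we can compute $F_w\bmod x^q$ for all $w\in D$ in $\rmO(\gamma q\log^2q)$ time.
\end{proposition}

\subsection{Algorithm}\label{sec:fewalg}

Vectors in this section are indexed by $D$, and a product of two vectors is taken entrywise.
For $w\in D$ and an integer $j\ne0$, define the power series
\begin{equation}\label{eq:kappa}
h_w=\frac{w}{1-x^w},\qquad
\kappa_j=\frac{jx^j}{x^j-1}=\max\{j,0\}-\frac{|j|}{1-x^{|j|}} .
\end{equation}
Let $C$ be the matrix over $\RR[[x]]$ given by
\begin{equation}\label{eq:C}
(CY)_w=\sum_{v\in D\setminus\{w\}}m_v\kappa_{v-w}(Y_w-Y_v)
+h_w\Bigl(\nu Y_w-\sum_{v\in D}(m_v-\delta_{vw})x^vY_v\Bigr),
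\end{equation}
where $\delta$ is the Kronecker delta.
Write $\mathbf G=(G_w)_{w\in D}$, $F=(F_w)_{w\in D}$, and $\dot F=\partial F/\partial r$.

\begin{lemma}\label{lem:ode}
For every real $r\ge0$ and every $w\in D$,
\begin{equation}\label{eq:pointwise}
\theta G_w=(C\mathbf G)_w+h_w\,\partial_t\bigl((1-t)G_w\bigr).
\end{equation}
Moreover, $(Y,\dot Y)=(F,\dot F)$ is a solution of the system
\begin{equation}\label{eq:system}
\theta Y=CY-h,\qquad \theta\dot Y=C\dot Y+hY .
\end{equation}
\end{lemma}
\begin{proof}
After cancelling $(1-t)^r$, equation~\eqref{eq:pointwise} is an identity of rational functions in $x$ and $t$, so we may divide it by $G_w$.
Put $m'_v=m_v-\delta_{vw}$, so that $\nu=r+1+\sum_vm'_v$.
We have
\[
(1-t)z_v=\ell_v-x^v,\qquad \frac{G_v}{G_w}=\frac{\ell_w}{\ell_v},\qquad
\kappa_{v-w}(\ell_v-\ell_w)=(v-w)tx^v\quad(v\ne w).
\]
It follows that
\begin{align*}
\frac{\partial_t((1-t)G_w)}{G_w}
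&=-(r+1)-\sum_vm'_v\frac{(1-t)z_v}{\ell_v}
=-\nu+\sum_v\frac{m'_vx^v}{\ell_v},\\
\frac{(C\mathbf G)_w}{G_w}
&=\sum_v\frac{m'_v(v-w)tx^v}{\ell_v}
+h_w\Bigl(\nu-\ell_w\sum_v\frac{m'_vx^v}{\ell_v}\Bigr).
\end{align*}
Multiply the first line by $h_w$ and add the second.
Since $h_w(1-\ell_w)=wt$, the result is $\sum_vm'_vvtx^v/\ell_v=\theta G_w/G_w$.
This proves~\eqref{eq:pointwise}.

The function $(1-t)G_w$ equals $1$ at $t=0$ and $0$ at $t=1$.
Integrating~\eqref{eq:pointwise} therefore gives $\theta F=CF-h$.
Each coefficient of $F_w$ is a fixed finite linear combination of the integrals $\int_0^1(1-t)^{r+j}dt=1/(r+j+1)$ with $j\ge0$.
We may thus differentiate coefficientwise in $r$.
The matrix $C$ depends on $r$ only through $\nu$, and its derivative is $\operatorname{diag}(h)$.
Hence $\theta\dot F=C\dot F+hF$.
\end{proof}

From now on $r$ is a fixed non-negative integer, and $Y$ and $\dot Y$ in~\eqref{eq:system} are two unknown vectors of power series.
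Let $C_0=[x^0]C$.
Since $[x^0]\kappa_j=\min\{j,0\}$ and $[x^0]h_w=w$, we have
\begin{equation}\label{eq:C0}
(C_0\alpha)_w=\lambda_w\alpha_w+\sum_{v<w}m_v(w-v)\alpha_v,
\qquad
\lambda_w=rw+\sum_{v\in D}m_v\min\{v,w\}.
\end{equation}
So $C_0$ is lower triangular.
Its diagonal entries $\lambda_w$ are distinct positive integers, because $\lambda_{w'}-\lambda_w\ge m_{w'}(w'-w)$ for $w<w'$ in $D$.

To find $[x^k]Y$ from the first equation in~\eqref{eq:system}, one has to invert $kI-C_0$, which is impossible when $k$ is one of the $\lambda_w$.
The next lemma shows that the second equation supplies the missing information.
It also shows that the ambiguity left in $\dot Y$ never affects $Y$.
We prove it in Section~\ref{sec:hom}.

\begin{lemma}\label{lem:unique}
If $(Y,\dot Y)$ satisfies~\eqref{eq:system} modulo $x^k$, then there is $Z\in\RR[[x]]^D$ with $\theta Z=CZ$ such that
\[
(Y,\dot Y)\equiv(F,\dot F+Z)\pmod{x^k}.
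\]
\end{lemma}

This allows us to extend a solution by one coefficient at a time.

\begin{lemma}\label{lem:leaf}
Let $Y,\dot Y$ be vectors of polynomials of degree less than $k$ that satisfy~\eqref{eq:system} modulo $x^k$.
Given
\begin{equation}\label{eq:rho}
\rho=[x^k](CY-h),\qquad \dot\rho=[x^k](C\dot Y+hY),
\end{equation}
we can find in $\rmO(d)$ time vectors $\alpha,\beta\in\RR^D$ such that $(Y+x^k\alpha,\dot Y+x^k\beta)$ satisfies~\eqref{eq:system} modulo $x^{k+1}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:C0}, the conditions on $\alpha$ and $\beta$ are
\begin{align}
(k-\lambda_w)\alpha_w&=\rho_w+\sum_{v<w}m_v(w-v)\alpha_v,\label{eq:alpha}\\
(k-\lambda_w)\beta_w&=\dot\rho_w+w\alpha_w+\sum_{v<w}m_v(w-v)\beta_v\label{eq:beta}
\end{align}
for all $w\in D$.
They have a solution, because the pair $(F,\dot F+Z)$ of Lemma~\ref{lem:unique} satisfies~\eqref{eq:system} exactly.
If $k=\lambda_a$ for some $a\in D$, then the triangular matrix $kI-C_0$ has a kernel vector with $a$-th entry $1$.
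Adding a multiple of it to $\beta$, we see that there is a solution with $\beta_a=0$.

Process the weights $w$ in increasing order.
If $k\ne\lambda_w$, compute $\alpha_w$ from~\eqref{eq:alpha} and then $\beta_w$ from~\eqref{eq:beta}.
If $k=\lambda_w$, set $\beta_w=0$ and compute $\alpha_w$ from~\eqref{eq:beta} by dividing by $w$.
By induction on $w$, the computed values are those of the solution just described.
The sums in~\eqref{eq:alpha} and~\eqref{eq:beta} are obtained from running totals of $m_v\alpha_v$, $vm_v\alpha_v$, $m_v\beta_v$, and $vm_v\beta_v$.
The numbers $\lambda_w$ are obtained from running totals in the same way, so the time is $\rmO(d)$.
\end{proof}

The vectors~\eqref{eq:rho} are accumulated by divide and conquer.
The algorithm is as follows.

\begin{description}
\item[Step 1.] For $0\le k<q$, set $\rho^{(k)}=-[x^k]h$ and $\dot\rho^{(k)}=0$.
\item[Step 2.] Call $\textsc{Solve}(0,q)$.
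If $j=i+1$, the procedure $\textsc{Solve}(i,j)$ finds the $i$-th coefficients of $Y$ and $\dot Y$ from $\rho^{(i)},\dot\rho^{(i)}$ by Lemma~\ref{lem:leaf}.
Otherwise it sets $c=\lfloor(i+j)/2\rfloor$ and does the following.
\begin{enumerate}
\item[(a)] Call $\textsc{Solve}(i,c)$.
\item[(b)] Put $X=\sum_{k=i}^{c-1}([x^k]Y)x^{k-i}$, and define $\dot X$ from $\dot Y$ in the same way.
For $c\le k<j$, add $[x^{k-i}]CX$ to $\rho^{(k)}$ and add $[x^{k-i}](C\dot X+hX)$ to $\dot\rho^{(k)}$.
\item[(c)] Call $\textsc{Solve}(c,j)$.
\end{enumerate}
\item[Step 3.] Return $Y$.
\end{description}

The cost is governed by the products with $C$, which we compute without forming its $d^2$ entries.

\begin{lemma}\label{lem:apply}
For $1\le k\le q$ and $X\in R_k^D$, we can compute $CX\bmod x^k$ in $\rmO(\gamma k\log q)$ time.
\end{lemma}
\begin{proof}
Define $(KX)_w=\sum_{v\ne w}\kappa_{v-w}X_v$, and let $m=(m_v)_{v\in D}$.
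The first sum in~\eqref{eq:C}, applied to $X$, is $X_w(Km)_w-(K(mX))_w$.
The sum $\sum_vm_vx^vX_v$ is common to all $w$.
Hence $CX$ requires two products with $K$ and $\rmO(d)$ additions and multiplications in $R_k$.
We give two methods for computing $KX$.

First, $(KX)_w$ is the coefficient of $s^{W+w}$ in
\[
\Bigl(\sum_{v\in D}X_vs^v\Bigr)\Bigl(\sum_{0<|j|<W}\kappa_js^{W-j}\Bigr).
\]
By Lemma~\ref{lem:tools}(1), this product takes $\rmO(Wk\log q)$ time.

For the second method, use the last expression in~\eqref{eq:kappa}.
The sums $\sum_{v>w}(v-w)X_v$ take $\rmO(dk)$ time with running totals.
It remains to compute
\[
\sum_{v\in D\setminus\{w\}}\frac{|v-w|\,X_v}{1-x^{|v-w|}}\qquad(w\in D).
\]
These sums are empty if $d=1$.
Otherwise, split $D$ into a lower and an upper half, and handle the pairs $v,w$ within each half recursively.
Let $w^*$ be the largest element of the lower half, and put $\xi_v=x^{|v-w^*|}$.
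If $v$ and $w$ lie in different halves, then $|v-w|=|v-w^*|+|w-w^*|\ge1$.
So the contribution of one half $H$ to an element $w$ of the other half is $A_1(\xi_w)+|w-w^*|A_0(\xi_w)$, where
\[
A_0(s)=\sum_{v\in H}\frac{X_v}{1-\xi_vs},\qquad
A_1(s)=\sum_{v\in H}\frac{|v-w^*|\,X_v}{1-\xi_vs}.
\]
Write each as one fraction by Lemma~\ref{lem:tools}(4), and evaluate the numerators and the denominator at all these $\xi_w$ by Lemma~\ref{lem:tools}(3).
The value $\prod_{v\in H}(1-x^{|v-w|})$ of the denominator has constant term $1$, so we can divide by it in $R_k$.
The contributions between the two halves thus take $\rmO(dk\log(2d)\log q)$ time.
Summing over the levels of the recursion gives $\rmO(dk\log^2(2d)\log q)$.
\end{proof}

\begin{proof}[of Proposition~\ref{prop:F} and Theorem~\ref{thm:few}]
For any $k'<k<q$, exactly one call $\textsc{Solve}(i,j)$ has $i\le k'<c\le k<j$.
Part~(b) of this call adds the contribution of the $k'$-th coefficients of $Y$ and $\dot Y$ to $\rho^{(k)}$ and $\dot\rho^{(k)}$, and it is executed before $\textsc{Solve}(k,k+1)$.
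Hence $\rho^{(k)}$ and $\dot\rho^{(k)}$ equal the vectors~\eqref{eq:rho} at the moment they are used.
By Lemma~\ref{lem:leaf} and induction, the final pair satisfies~\eqref{eq:system} modulo $x^q$.
Lemma~\ref{lem:unique} then gives $Y\equiv F\pmod{x^q}$.

Step~1 and the calls with $j=i+1$ take $\rmO(dq)$ time in total.
By Lemma~\ref{lem:apply}, part~(b) takes $\rmO(\gamma(j-i)\log q)$ time.
There are $\rmO(\log q)$ levels of recursion, and the lengths $j-i$ on each level sum to at most $q$.
This proves the proposition.

For the theorem, take $r=0$ and form the prefix sums of the coefficients of each $f_w$, in $\rmO(dq)$ time.
By Lemma~\ref{lem:owen}, every required index is a difference of two prefix sums.
\end{proof}

\subsection{Solutions of the Homogeneous System}\label{sec:hom}

It remains to prove Lemma~\ref{lem:unique}.
We first show that every exponent $\lambda_a$ is the order of a power series solution of $\theta Z=CZ$.

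\begin{lemma}\label{lem:hom}
For each $a\in D$, there is $Z^{(a)}\in\RR[[x]]^D$ such that
\[
\theta Z^{(a)}=CZ^{(a)},\qquad Z^{(a)}\equiv0\pmod{x^{\lambda_a}},\qquad [x^{\lambda_a}]Z^{(a)}_a\ne0 .
\]
\end{lemma}
\begin{proof}
As $r$ is a non-negative integer, $G_w$ is a polynomial in $t$ over $\RR[[x]]$.
Using a polynomial antiderivative, we can therefore define
\[
Z_w=\int_{\tau_a}^1G_w\,dt\ \in\RR[[x]] .
\]
The chain rule and~\eqref{eq:pointwise} give
\[
\theta Z_w=\int_{\tau_a}^1\theta G_w\,dt-G_w|_{t=\tau_a}\,\theta\tau_a
=(CZ)_w-\bigl(h_w(1-\tau_a)+\theta\tau_a\bigr)\,G_w|_{t=\tau_a}.
\]
If $w\ne a$, then $G_w$ has the factor $\ell_a$, which vanishes at $t=\tau_a$.
If $w=a$, then $h_a(1-\tau_a)=-ax^a/z_a^2=-\theta\tau_a$.
The last term vanishes in both cases, so $\theta Z=CZ$.

To find the order of $Z$, substitute $t=1+\sigma x^a/z_a$. Then
\[
Z_w=-\frac{x^a}{z_a}\int_0^1G_w\,d\sigma,\qquad
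1-t=-\frac{\sigma x^a}{z_a},\qquad
\ell_v=x^v-\sigma x^a\frac{z_v}{z_a}.
\]
Thus $\ell_v$ is divisible by $x^{\min\{v,a\}}$.
At $x=0$, the quotient equals $1$ if $v<a$, equals $1-\sigma$ if $v=a$, and equals $-\sigma$ if $v>a$.
Consequently, $Z_w$ is divisible by the power of $x$ with exponent
\[
a+ra+\sum_vm_v\min\{v,a\}-\min\{w,a\}=\lambda_a+a-\min\{w,a\}\ge\lambda_a .
\]
For $w=a$ we obtain
\[
[x^{\lambda_a}]Z_a=\pm\int_0^1\sigma^{\,r+\sum_{v>a}m_v}(1-\sigma)^{m_a-1}\,d\sigma\ne0 .
\]
So $Z^{(a)}=Z$ has the required properties.
\end{proof}

\begin{proof}[of Lemma~\ref{lem:unique}]
We use induction on $k$. For $k=0$, take $Z=0$.
Suppose that $(Y,\dot Y)$ satisfies~\eqref{eq:system} modulo $x^{k+1}$, and let $Z$ be given by the statement for $k$.
Then
\[
(Y-F,\ \dot Y-\dot F-Z)\equiv x^k(\alpha,\beta)\pmod{x^{k+1}}
\]
for some $\alpha,\beta\in\RR^D$.
Subtracting the equations for $(F,\dot F+Z)$ from those for $(Y,\dot Y)$, and comparing the coefficients of $x^k$, we get
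\begin{equation}\label{eq:diff}
(kI-C_0)\alpha=0,\qquad (kI-C_0)\beta=(w\alpha_w)_{w\in D}.
\end{equation}
If $k$ is none of the $\lambda_w$, then $\alpha=\beta=0$, and we are done.

Let $k=\lambda_a$.
The matrix $kI-C_0$ is lower triangular, and its only zero diagonal entry is in row $a$.
The rows $w<a$ of~\eqref{eq:diff} show that $\alpha_w=\beta_w=0$ for all $w<a$.
Row $a$ of the second equation now reads $0=a\alpha_a$, so $\alpha_a=0$.
The rows $w>a$ of the first equation then give $\alpha=0$.

Hence $\beta$ lies in the kernel of $kI-C_0$, which is one-dimensional.
By Lemma~\ref{lem:hom}, $[x^k]Z^{(a)}$ is a non-zero vector in this kernel.
So $\beta=c\,[x^k]Z^{(a)}$ for some real $c$, and the statement for $k+1$ holds with $Z+cZ^{(a)}$ in place of $Z$.
\end{proof}

\section{Computing the index with arbitrary weights}\label{sec:general}

We now remove the dependence on the number of distinct weights.

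\begin{theorem}\label{thm:main}
Given $n$ non-negative integer weights and an integer quota $q\ge2$, the Shapley--Shubik indices of all players can be computed in $\rmO(n+(q\log q)^{3/2})$ time.
\end{theorem}

\subsection{Algorithm}

Fix an integer $B$ with $1\le B\le q$.
Call a weight, or a player of that weight, \textit{light} if the weight is at most $B$, and \textit{heavy} otherwise.
Let $n_H$ be the number of heavy players.
We assume $n_H\ge1$, since otherwise Theorem~\ref{thm:few} applies with $W\le B$.
Put
\[
L=\min\{n_H,\lceil q/B\rceil\},\qquad r=n_H-L .
\]
Let $D'$ be the set of light weights, which may be empty.
In this section, $G$, $G_w$, $F_w$, and $\nu$ are defined by~\eqref{eq:G} with this $r$ and with $D'$ in place of $D$. In particular, $\nu=n-L$.
The polynomials $f_w$ still refer to the whole game.

We describe the heavy players by the polynomials $e_k\in\RR[x]$ and $P\in\RR[x][t]$ given by
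\[
E(y)=\prod_{p\text{ heavy}}(1+yx^{w_p})=\sum_ke_ky^k,\qquad
P(t)=\sum_{k=0}^Le_kt^k(1-t)^{L-k}=\sum_{j=0}^LP_jt^j .
\]
We describe the light players by the moments
\[
\mu_k=\int_0^1t^kG\,dt\quad(k\ge0),\qquad
b_k=\int_0^1t^k(1-t)^{L-1-k}G\,dt\quad(0\le k<L).
\]
Finally, define
\begin{equation}\label{eq:QT}
Q(s)=\sum_{j=0}^{L-1}s^j\sum_{k=0}^{L-1-j}P_{j+k+1}\mu_k,\qquad
T_j=\sum_{k=0}^{L-1-j}e_kb_{j+k}\quad(0\le j<L).
\end{equation}

\begin{lemma}\label{lem:combine}
Modulo $x^q$, we have
\begin{align}
f_w&\equiv P(\tau_w)F_w-\tau_wQ(\tau_w)&&\text{for every light weight }w,\label{eq:light}\\
f_w&\equiv\sum_{j=0}^{L-1}(-1)^jx^{jw}T_j&&\text{for every heavy weight }w.\label{eq:heavy}
\end{align}
\end{lemma}
\begin{proof}
Any set of at least $\lceil q/B\rceil$ heavy players has weight at least $q$, and there are only $n_H$ heavy players.
Hence $e_k\equiv0$ for $k>L$, and
\[
\prod_{p\text{ heavy}}\ell_{w_p}=\sum_ke_kt^k(1-t)^{n_H-k}\equiv(1-t)^rP(t).
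\]
For a light weight $w$, this gives $f_w\equiv\int_0^1P(t)G_w\,dt$.
Equation~\eqref{eq:light} now follows from
\[
P(t)=P(\tau_w)+(t-\tau_w)\sum_{j+k<L}P_{j+k+1}\tau_w^jt^k
\qquad\text{and}\qquad
(t-\tau_w)G_w=-\tau_wG .
\]

For a heavy weight $w$, write $E(y)/(1+yx^w)=\sum_ke_{k,w}y^k$.
This is a product over $n_H-1$ heavy players, so $e_{k,w}\equiv0$ for $k\ge L$.
The product of the factors $\ell_{w_p}$ over these players is therefore congruent to $(1-t)^r\sum_{k<L}e_{k,w}t^k(1-t)^{L-1-k}$.
It follows that $f_w\equiv\sum_{k<L}e_{k,w}b_k$.
Substituting $e_{k,w}=\sum_{j=0}^k(-x^w)^je_{k-j}$ yields~\eqref{eq:heavy}.
\end{proof}

The algorithm evaluates these formulas over $R_q$.

\begin{description}
\item[Step 1.] Compute $F_w$ for all $w\in D'$ by Proposition~\ref{prop:F}.
\item[Step 2.] Compute $\mu_0,\dots,\mu_{L-1}$.
\item[Step 3.] Compute $e_0,\dots,e_L$, and then $P$, $Q$, and $T_0,\dots,T_{L-1}$.
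\item[Step 4.] Compute the index of each distinct weight by Lemmas~\ref{lem:owen} and~\ref{lem:combine}.
\end{description}

The degree of $G$ in $t$ can be close to $n$, so we do not expand $G$ in Step~2.
Instead we use the following lemma, which is proved in Section~\ref{sec:moments}.

\begin{lemma}\label{lem:moments}
Given $F_w\bmod x^q$ for all $w\in D'$, we can compute $\mu_0,\dots,\mu_{L-1}$ modulo $x^q$ in $\rmO((L+B\log(2B))q\log q)$ time.
\end{lemma}

The last two steps have the same cost.

\begin{lemma}\label{lem:steps}
Steps~3 and~4 take $\rmO((L+B\log(2B))q\log q)$ time.
\end{lemma}
\begin{proof}
Following~\cite{JW19,KT}, we write down
\[
\log E(y)=\sum_{w\text{ heavy}}m_w\sum_{j\ge1}\frac{(-1)^{j-1}}{j}\,y^jx^{jw}
\]
modulo $x^q$ and $y^{L+1}$, which takes $\rmO(Lq)$ time.
Taking the exponential by Lemma~\ref{lem:tools}(2) gives $e_0,\dots,e_L$.
By the binomial theorem,
\[
(L-j)!\,P_j=\sum_{k=0}^j(L-k)!\,e_k\,\frac{(-1)^{j-k}}{(j-k)!},\qquad
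\frac{b_k}{(L-1-k)!}=\sum_{i=0}^{L-1-k}\frac{(-1)^i}{i!}\,\frac{\mu_{k+i}}{(L-1-k-i)!}.
\]
After reversing one sequence where necessary, each of these two families of sums, and each of the two families in~\eqref{eq:QT}, is a convolution of sequences of length at most $L+1$ over $R_q$.
Hence Step~3 takes $\rmO(Lq\log q)$ time.

For the light weights, evaluate $P$ and $Q$ at the at most $B$ points $\tau_w$ by Lemma~\ref{lem:tools}(3).
This takes $\rmO((L+B\log(2B))q\log q)$ time.
Equation~\eqref{eq:light} and Lemma~\ref{lem:owen} then give each index in $\rmO(q\log q)$ time.

For the heavy weights, compute the prefix sums $\overline T_j(i)=\sum_{i'<i}[x^{i'}]T_j$ for $j<L$ and $1\le i\le q$, and put $\overline T_j(i)=0$ for $i\le0$.
This takes $\rmO(Lq)$ time.
By~\eqref{eq:heavy} and Lemma~\ref{lem:owen}, the index of a player of heavy weight $w$ is
\[
\sum_{j=0}^{L-1}(-1)^j\Bigl(\overline T_j(q-jw)-\overline T_j\bigl(q-(j+1)w\bigr)\Bigr).
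\]
There are at most $q$ heavy weights, so these sums take $\rmO(Lq)$ time in total.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The algorithm is correct by Lemmas~\ref{lem:owen} and~\ref{lem:combine}.
All weights in $D'$ are at most $B$, so Step~1 takes $\rmO(Bq\log^2q)$ time.
By Lemmas~\ref{lem:moments} and~\ref{lem:steps}, the total time, including input and output, is
\[
\rmO\Bigl(n+Bq\log^2q+\frac{q^2}{B}\log q\Bigr).
\]
By Theorem~\ref{thm:few}, this bound also holds when there is no heavy player.
The choice $B=\lceil\sqrt{q/\log q}\,\rceil$ gives $\rmO(n+(q\log q)^{3/2})$.
\end{proof}

\subsection{Generating Function of the Moments}\label{sec:moments}

We prove Lemma~\ref{lem:moments} by deriving a first-order differential equation for $M(s)=\sum_{k\ge0}\mu_ks^k$.
A prime denotes differentiation in $s$, and sums over $v$ range over $D'$.

\begin{proof}[of Lemma~\ref{lem:moments}]
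Put $\mu_{v,k}=\int_0^1t^kG_v\,dt$ and $M_v=\sum_{k\ge0}\mu_{v,k}s^k$.
We have $\mu_{v,0}=F_v$, and $G=(1-tz_v)G_v$ gives $\mu_k=\mu_{v,k}-z_v\mu_{v,k+1}$.
Hence $sM=sM_v-z_v(M_v-F_v)$, that is,
\begin{equation}\label{eq:Mv}
M_v=\frac{F_v-\tau_vsM}{1-\tau_vs}.
\end{equation}
Next, the identity $(1-t)z_v=\ell_v-x^v$ implies $(1-t)\partial_tG=-\nu G+\sum_vm_vx^vG_v$.
Integrating $\partial_t(t^k(1-t)G)$ over $[0,1]$, we obtain
\[
-\delta_{k0}=k\mu_{k-1}-(k+1+\nu)\mu_k+\sum_vm_vx^v\mu_{v,k},
\]
where the term $k\mu_{k-1}$ is absent for $k=0$.
Multiplying by $s^k$ and summing gives
\[
s(1-s)M'+(\nu+1-s)M=1+\sum_vm_vx^vM_v .
\]
Insert~\eqref{eq:Mv} and divide by $1-s$. The result is
\begin{equation}\label{eq:M}
sM'+(\nu+1+sU)M=V,
\end{equation}
where
\[
U=\frac1{1-s}\Bigl(\nu+\sum_v\frac{m_vx^v\tau_v}{1-\tau_vs}\Bigr),\qquad
V=\frac1{1-s}\Bigl(1+\sum_v\frac{m_vx^vF_v}{1-\tau_vs}\Bigr).
\]
Let $\Phi=\exp(\int_0^sU)$.
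Then~\eqref{eq:M} becomes $s(\Phi M)'+(\nu+1)\Phi M=\Phi V$, and therefore
\begin{equation}\label{eq:Msol}
M=\frac1\Phi\sum_{k\ge0}\frac{[s^k](\Phi V)}{k+\nu+1}\,s^k .
\end{equation}

We evaluate this formula over $R_q$ modulo $s^L$.
Since $|D'|\le B$, Lemma~\ref{lem:tools}(4) turns the sums in $U$ and $V$ into single fractions in $\rmO(Bq\log(2B)\log q)$ time.
Expanding them and evaluating~\eqref{eq:Msol} requires a constant number of products and inversions, one integration, and one exponential.
By Lemma~\ref{lem:tools}, these take $\rmO(Lq\log q)$ time.
\end{proof}

\section{Bit complexity}\label{sec:bit}

Our algorithms involve long rational numbers, so we check that the improvement does not depend on unit-cost arithmetic.
We use Chinese remaindering, as suggested in~\cite[Section~5]{KT}.

\begin{theorem}\label{thm:bit}
Suppose that the $n$ weights lie in $\{1,\dots,q\}$ and take $d$ distinct values.
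Then the Shapley--Shubik indices of all players can be computed as exact fractions, deterministically, with $\tO(nq+\tilde nq\min\{d,\sqrt q\})$ bit operations, where $\tilde n=\min\{n,q\}$.
\end{theorem}
\begin{proof}
A pivotal player has $k\le\tilde n-1$ predecessors, and a given set of $k$ predecessors has probability $k!/(n(n-1)\cdots(n-k))$.
Put $\Delta=n(n-1)\cdots(n-\tilde n+1)$.
Then $\Delta\cdot\SSS_p$ is an integer between $0$ and $\Delta\le n^{\tilde n}$.

Count the multiplicities once, and consider the faster of the algorithms of Theorems~\ref{thm:few} and~\ref{thm:main}.
Regard a polynomial product as a single exact operation.
The control flow depends only on $q$, the weights, and the multiplicities.
In particular, the test $k=\lambda_w$ compares integers of $\rmO(\log(nq))$ bits.
Every series that is inverted has constant term $1$.
The remaining divisions are by the following non-zero integers:
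\begin{itemize}
\item $k-\lambda_w$ and $w$ in Lemma~\ref{lem:leaf}, where $0\le k<q$ and $1\le\lambda_w\le nq$;
\item $k+\nu+1\le n$ in~\eqref{eq:Msol}, where $k<L$;
\item positive integers at most $2(L+1)$, in the logarithm, the integration, the exponentials, and the factorials.
\end{itemize}
All of them have absolute value at most $2nq$.
Hence, for any prime $\mathfrak p>2nq$, every intermediate value is a rational number whose denominator is prime to $\mathfrak p$.
Running the same operations over $\mathbb F_{\mathfrak p}$ therefore gives each index modulo $\mathfrak p$.
Polynomials of degree $u$ over any commutative ring can be multiplied with $\rmO(u\log u\log\log u)$ ring operations~\cite{CK91}.
So one run takes $\tO(q\min\{d,\sqrt q\})$ operations in $\mathbb F_{\mathfrak p}$.

Use the first $\tilde n$ primes above $2nq$.
They are among the first $2nq+\tilde n$ primes, so they are of size $\rmO(nq\log(nq))$, and a sieve finds them with $\tO(nq)$ bit operations.
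Their product exceeds $\Delta$.
Fast Chinese remaindering~\cite[Chapter~10]{GG} thus recovers $\Delta\cdot\SSS_p$ with $\tO(\tilde n)$ bit operations per player.
Adding these costs and using $n\tilde n\le nq$ proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have computed the Shapley--Shubik indices of all players in $\rmO(n+(q\log q)^{3/2})$ time for arbitrary non-negative integer weights, and in $\tO(n+dq)$ time when there are $d$ distinct weights.
If $d$ is polylogarithmic, the latter matches the $\rmO(n+q\log q)$ bound of~\cite{KT} for the Banzhaf index up to logarithmic factors.

We leave open whether $\tO(n+q)$ time is possible for all games.
A natural next case is that of $\Theta(\sqrt q)$ players with distinct weights of order $\sqrt q$.
There, our algorithms and the algorithm of~\cite{KT} all take about $q^{3/2}$ operations.

\end{document}
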